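# Worst-Case Bounds for Graduated Nonconvexity in Ill-Posed Signal Reconstruction and in Image Segmentation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Graduated nonconvexity (GNC) minimizes the posterior energy of a piecewise Gaussian Markov random field by tracking a local minimum along a family of relaxed energies. We bound the ratio of the energy it reaches to the global minimum, for arbitrary data. We assume that each stage ends at an exact local minimum, that the relaxation parameter grows by at most a factor of four per stage, and that the relaxation starts at the scale of the largest optimal transition.**

**For signals, the ratio is logarithmic in the dynamic range when the observation operator is diagonal. It is polylogarithmic in the dynamic range and the signal length for circular convolutions whose gain decreases at a bounded logarithmic rate, however large their support. Gaussian blurs and a singular band-limiting filter are also covered if a small quadratic term is kept in the energy. No separation of the jumps and no bound on the noise are required.**

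**For images, we show that GNC can miss the minimum by a polynomial factor, even when the operator is the identity. For that operator, we give another relaxation which, followed by one quantization step, achieves the ratio $O(\log^2\lambda)$ on every image, where $\lambda\ge2$ is the smoothing parameter.**

***Index Terms*—Approximation ratio, discontinuity recovery, GNC optimization, ill-posed inverse problems, weak membrane, weak string.**

## I. Introduction

### A. Background

A piecewise smooth object $x\in\mathbb R^M$, observed through a linear operator $A$, is often reconstructed from data $y\in\mathbb R^N$ by minimizing

$$\mathcal E(x)=\|Ax-y\|^2+\sum_e\min\{\lambda^2(Dx)_e^2,\alpha\}.\tag{1}$$

Here $(Dx)_e$ is the *transition* across the clique $e$ of two neighboring sites. This energy is the weak string for signals and the weak membrane for images. Blake and Zisserman [2] introduced GNC to minimize it when $A=I$. Nikolova, Idier, and Mohammad-Djafari [1] extended GNC to operators that are ill-posed and have a large support.

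The method works well in experiments, but little is known about the point at which it stops. Global convergence is shown in [2] for special data with $A=I$. For ill-posed operators, the authors of [1] considered an analysis almost out of reach and relied on simulations. Exactness cannot be expected from an efficient method, since minimizing (1) for general $A$ is NP-hard even for signals [3]. The natural question is how far above the minimum GNC can stop.

Existing guarantees do not answer it.

- Iterative thresholding for (1) converges to local minimizers [4].
- The endpoint bound of [5] concerns Gaussian continuation and depends on a complexity measure of the objective.
- Global results for continuation with sparse penalties rest on sparse-eigenvalue or restricted-isometry conditions [6], [7]. A wide blur violates these, since neighboring jumps produce almost identical data.
- Recovery theorems for convex deconvolution, such as [8], assume a minimum separation.
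- Graph cuts give a factor of two for the Potts prior [9]. For truncated quadratics they give a factor that grows polynomially with the truncation level [10]. Both results need a pointwise data term.

To our knowledge, no polylogarithmic worst-case bound was known for GNC, even for signals with $A=I$.

### B. Content of the Paper

Section II specifies the algorithm. Section III shows that the energy can grow only through the undetermined transitions, and deduces an additive bound for signals that holds for every operator (Theorem 1).

Section IV contains the multiplicative bounds for signals. Theorem 2 treats diagonal operators. Theorem 3, our main result, treats ill-posed operators that are close to a convolution with bounded roll-off.

Section V concerns images with $A=I$. It gives a polynomial lower bound for GNC (Theorem 4) and a modified method with a polylogarithmic guarantee (Theorem 5). Concluding remarks are in Section VI, and the longer proofs are in the Appendix.

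Our count of undetermined transitions develops the second-order argument of [1, Prop. 2]. The cutoff estimates follow the classical Caccioppoli method of elliptic regularity. Theorem 5 also uses a truncated Poincaré inequality in the spirit of [11], and random-threshold rounding in the spirit of [12].

## II. Piecewise Gaussian Model and GNC Runs

### A. Relaxed Energies

For a signal, $M\ge3$ and $(Dx)_e=x_{e+1}-x_e$ for $1\le e<M$. An image is defined on a rectangle with the four-neighbor system. The letter $C$ and the symbols $\lesssim$, $\asymp$, and $O(\cdot)$ involve absolute constants only.

Let $T=\sqrt\alpha/\lambda$. For $c>0$, set $r_c=(T^2+2\alpha/c)^{1/2}$ and $q_c=T^2/r_c$. The relaxed potential of [1], [2] is

$$\phi_c(t)=\begin{cases}\lambda^2t^2,&|t|\le q_c,\\ \alpha-\frac c2(r_c-|t|)^2,&q_c<|t|<r_c,\\ \alpha,&|t|\ge r_c,\end{cases}$$

and $\mathcal E_c(x)=\|Ax-y\|^2+\sum_e\phi_c((Dx)_e)\le\mathcal E(x)$. A transition in the middle range is *undetermined*. An object with no such transition is *classified*, and then $\mathcal E_c(x)=\mathcal E(x)$.

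Since $|\phi_c'(t)|=\min\{2\lambda^2|t|,\,c(r_c-|t|)_+\}$, we have

$$|\phi_c'|\le 2\alpha/r_c\le\sqrt{2\alpha c},\qquad 0\le t\phi_c'(t)\le2\alpha,\qquad \phi_c'(t)^2\le2\lambda^2t\phi_c'(t).\tag{2}$$

### B. Runs

*Definition 1—Run:* Let $c_k<c_{k+1}\le4c_k$ and $0\le a_0\le c_0$. A *run* is a finite sequence $x^0,x^1,\dots$ such that:

1. $x^k$ is a local minimizer of $\mathcal E_{c_k}$;
2. $\mathcal E_{c_0}(x^0)\le\mathcal E(z)+a_0\|Dz\|^2$ for all $z$;
3. $\mathcal E_{c_{k+1}}(x^{k+1})\le\mathcal E_{c_{k+1}}(x^k)$;
4. the last element, denoted $\check x$, is classified.

The doubly relaxed GNC of [1] first minimizes the convex energy $\mathcal E_{c_0}+a_0\|Dx\|^2$, with $a_0=c_0/1.9$. It then lowers the coefficient of the auxiliary term to zero while descending. This can only reduce the energy, so condition 2 holds. If $\mathcal E_{c_0}$ is already convex, one may take $a_0=0$.

Any descent routine that reaches a local minimum is allowed. Varying a single site shows that all local minimizers are classified once $c>2\|A\|^2+8\lambda^2$.

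We write $r_k=r_{c_k}$ and define the *depth* of the relaxation by

$$n=\max\{1,\log_2(r_0/T)\}.$$

Comparing successive potentials term by term bounds the growth of the energy only by a factor exponential in $n$. We seek bounds polynomial in $n$.

## III. Evolution of the Energy

Given $x$ and $c$, let $t=Dx$ and let $U$ be the set of undetermined cliques. We call $p_e=\phi_c'(t_e)$ the *tension*, and we put $V_c(x)=\sum_{e\in U}t_ep_e$.

*Lemma 1—Growth:* Let $E_k=\mathcal E_{c_k}(x^k)$ and $\sigma_k=\log_2(r_k/r_{k+1})$. Along any run,

$$E_{k+1}\le E_k+\sigma_kV_{c_k}(x^k),\qquad\sum_k\sigma_k\le n.\tag{3}$$

*Proof:* Regard the potential as a function of $(r,t)$, with $t\ge0$. For $q<t<r$, it equals $\alpha-\alpha(r-t)^2/(r^2-T^2)$, so

$$-r\,\partial_r\phi=\phi'(t)\,\frac{r(t-q)}{r-q}\le t\phi'(t).$$

Elsewhere $\partial_r\phi=0$. Hence $\phi_{c_{k+1}}(t)\le\phi_{c_k}(\theta t)$, where $\theta=r_k/r_{k+1}\in[1,2]$.

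If $t$ is undetermined for $c_k$, concavity on $[q_{c_k},\infty)$ bounds the increase of the potential by $(\theta-1)t\phi_{c_k}'(t)$. Otherwise the two potentials agree at $t$. Finally, $\theta-1\le\log_2\theta$, and the sum of the $\sigma_k$ telescopes. △

*Lemma 2—Local Minimizers:* Let $x$ be a local minimizer of $\mathcal E_c$. Then

$$D^Tp=2A^T(y-Ax),\tag{4}$$

$$2\|Av\|^2\ge c\|Dv\|^2\quad\text{whenever }Dv\text{ is supported in }U.\tag{5}$$

Let $z$ be any object, $s=Dz$, and $J=\{e:|s_e|\ge T\}$. For any weights $\psi_e\in[0,1]$,

$$\sum_e\psi_et_ep_e\le2\langle\psi p,D(x-z)\rangle+2\lambda^2\sum_{e\notin J}s_e^2+2\sum_{e\in J}\psi_e|p_es_e|.\tag{6}$$

*Proof:* Equation (4) is stationarity. Along a direction $v$ as in (5), the energy is locally quadratic with leading coefficient $\|Av\|^2-\frac c2\|Dv\|^2$, which must be nonnegative. For (6), write $t=D(x-z)+s$. Outside $J$, use (2) to get $p_es_e\le p_e^2/(4\lambda^2)+\lambda^2s_e^2\le\frac12t_ep_e+\lambda^2s_e^2$. △

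*Theorem 1—Arbitrary Operator:* For a signal, let $G$ be the symmetric matrix defined by $\tau^TG\tau=\min\{\|Av\|^2:Dv=\tau\}$. Every run satisfies, for all $z$,

$$\mathcal E(\check x)\le\mathcal E(z)+a_0\|Dz\|^2+\alpha\log_2\det(I+4r_0^2G/\alpha).$$

*Proof:* Let $g_i$ be the eigenvalues of $G$. At stage $k$, (5) gives $G_{UU}\succeq(\alpha/r_k^2)I$. Thus $|U|$ is at most the number of $i$ with $g_ir_k^2\ge\alpha$, and $V_{c_k}\le2\alpha|U|$. For each $i$ that is ever counted, the corresponding $\sigma_k$ sum to at most $\log_2(2r_0\sqrt{g_i/\alpha})$. Now apply (3). △

Directions that the operator barely observes cost little in this bound. However, the error term does not become small when the object has few jumps. The next section localizes it to those jumps.

## IV. Approximation Ratio for Signals

We choose weights $\psi$ that vanish, or almost vanish, on the jumps $J$ of a competitor $z$. Near $J$, condition (5) leaves room for few undetermined transitions. Away from $J$, condition (4) controls their total contribution.

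### A. Pointwise Observation

*Theorem 2—Diagonal Operator:* For a signal, let $A=\operatorname{diag}(A_i)$, possibly singular. Every run satisfies, for all $z$,

$$\mathcal E(\check x)\le(1+12n)\,\mathcal E(z)+a_0\|Dz\|^2.$$

*Proof:* By (3), it suffices to show that $V_c(x)\le12\mathcal E(z)$ at every local minimizer $x$ of $\mathcal E_c$. Put $u=x-z$, $w=y-Az$, and $p_0=p_M=0$. Then (4) reads $p_i-p_{i-1}=2A_i(A_iu_i-w_i)$.

Place the index $e\in\{0,\dots,M\}$ at the abscissa $\sum_{i\le e}A_i^2$. With distances measured on this axis, set $\chi_e=\min\{1,\operatorname{dist}(e,J)/c\}$ and $\psi=\chi^2$. The increments $d_i=|\chi_i-\chi_{i-1}|$ satisfy $d_i\le A_i^2/c$ and $\sum_i d_i\le2|J|$.

Let bars denote averages over the indices $i-1$ and $i$. Summation by parts gives

$$\langle\psi p,Du\rangle=-\sum_iu_i\left[\bar\psi_i(p_i-p_{i-1})+\bar p_i(\psi_i-\psi_{i-1})\right].$$

The $i$th term vanishes if $A_i=0$. Otherwise put $X=\bar\psi_i^{1/2}|A_iu_i|$. Since $|\psi_i-\psi_{i-1}|\le2\bar\psi_i^{1/2}d_i$, that term is at most

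$$-2X^2+2X\left(|w_i|+\sqrt{2\alpha c}\,d_i/|A_i|\right)\le w_i^2+2\alpha d_i.$$

Hence (6) gives $\sum\psi_et_ep_e\le2\|w\|^2+8\alpha|J|+2\lambda^2\sum_{e\notin J}s_e^2$.

Apply (5) to the indicator of the sites between two undetermined cliques. Their distance is then at least $c$, so at most $2|J|$ undetermined cliques have $\psi_e<1$. These contribute at most $4\alpha|J|$ to $V_c(x)$. △

In the setting of [2], we have $A=I$, $c_0=1/2$, and $a_0=0$. For $\lambda\ge1$, the ratio is therefore at most $1+6\log_2(1+4\lambda^2)$, for all data and all signal lengths.

### B. Large-Support Ill-Posed Operators

Let $\Delta$ be the cyclic difference operator, obtained by appending the transition $x_1-x_M$ to $D$. Note that $\|\Delta v\|^2\le M\|Dv\|^2$. Frequencies $\xi$ are the multiples of $2\pi/M$ in $(-\pi,\pi]$.

*Definition 2—Roll-Off:* Let $\kappa\ge2$ be an integer and let $\varepsilon,\delta\ge0$. The operator $A$ has *roll-off* $\kappa$, *floor* $\varepsilon$, and *distortion* $\delta$ if

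$$Z\preceq A^TA+\varepsilon\Delta^T\Delta\preceq(1+\delta)Z\tag{7}$$

for a positive semidefinite circulant matrix $Z$ of the following kind. Its eigenvalue at $\xi\ne0$ is $4\sin^2(\xi/2)\,\gamma(|\xi|)$, where $\gamma>0$ and

$$1\le\frac{\gamma(\xi)}{\gamma(\xi')}\le\left(\frac{\xi'}{\xi}\right)^\kappa\qquad\text{for all real }\ \frac{2\pi}M\le\xi\le\xi'\le\pi.\tag{8}$$

Condition (8) limits the attenuation per octave. It places no restriction on the width of the kernel.

*Theorem 3—Ill-Posed Operator:* Consider a run for a signal. Suppose that $A$ has roll-off $\kappa$, floor $\varepsilon$, and distortion at most $1/n$. Suppose also that

$$\varepsilon\le\frac{\alpha}{nMR_*^2},\qquad R_*=\max\{r_0,\max_k\|Dx^k\|_\infty\},\tag{9}$$

which is automatic when $\varepsilon=0$. Then, whatever the data, for all $z$,

$$\mathcal E(\check x)\le C\kappa^2n^3\log^2M\,\left[\mathcal E(z)+c_0\|Dz\|^2\right].\tag{10}$$

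The theorem rests on the following lemma, proved in the Appendix. Put $\Theta=\kappa^2n^2\log^2M$.

*Lemma 3—Localization:* Let $A$ have roll-off $\kappa$, floor $\varepsilon$, and distortion at most $1/n$. For a signal, in the setting of Lemma 2, there are weights $\psi_e\in[0,1]$ such that:

- (a) $\psi\le2^{-n}$ on $J$;
- (b) at most $C\Theta|J|$ cliques of $U$ have $\psi_e<1/2$;
- (c) $\langle\psi p,D(x-z)\rangle\le\|y-Az\|^2+\varepsilon\|\Delta(x-z)\|^2+\frac Cn\|y-Ax\|^2+C\Theta\alpha|J|$.

*Proof of Theorem 3:* Let $B=\mathcal E(z)+c_0\|Dz\|^2$, and take $x=x^k$ and $c=c_k$. By (a), (2), and $2\alpha/r_0^2\le c_0$,

$$\sum_{e\in J}\psi_e|p_es_e|\le\sum_{e\in J}2\alpha|s_e|/r_0\le\alpha|J|+c_0\|Dz\|^2\le B.$$

The function $\phi_c(t)/t^2$ is nonincreasing in $|t|$, so $\phi_c(t)\ge\alpha t^2/R_*^2$ for $|t|\le R_*$. Hence (9) gives

$$\varepsilon\|\Delta(x-z)\|^2\le2\varepsilon M(\|Dx\|^2+\|Dz\|^2)\le2E_k/n+B.$$

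By (b), $V_c(x)\le2\sum\psi_et_ep_e+C\Theta\alpha|J|$. Inserting (6), (c), and the two bounds above, we obtain

$$V_{c_k}(x^k)\le C\Theta B+CE_k/n.$$

Now (3) gives $E_{k+1}\le(1+C\sigma_k/n)E_k+C\sigma_k\Theta B$. Since $E_0\le B$ and $\sum\sigma_k\le n$, every $E_k$ is at most $e^C(1+Cn\Theta)B$. △

### C. Examples

For a circular convolution with squared gain $h(\xi)$, take $\delta=0$ and $\gamma=h/(4\sin^2(\xi/2))+\varepsilon$. The denominator contributes at most two to the logarithmic slope $-\xi\gamma'/\gamma$. Thus, if $h$ is positive and nonincreasing with $-\xi h'/h\le2s$, we may take $\varepsilon=0$ and $\kappa=\lceil2s\rceil+2$. We call such an operator *of order $s$*. Examples are fractional integration, $h=|\xi|^{-2s}$, and the blurs $h=(1+\ell^2\xi^2)^{-s}$ of any width $\ell$.

For severely ill-posed operators, write $h=e^{-v}$ with $v\ge0$ nondecreasing. Then

$$0\le-\xi\gamma'/\gamma\le2+\xi v'\min\{1,M^2e^{-v}/\varepsilon\}.$$

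Put $\Lambda=\log(2+M/\varepsilon)$.

- The *Gaussian blur* has $v=\ell^2\xi^2$ and $\xi v'=2v$, so $\kappa=O(\Lambda)$.
- The *tapered band-limiter* has $v=1/(1-\ell^2\xi^2)$ for $\ell|\xi|<1$, and $h=0$ beyond. Here $\xi v'\le2v^2$, so $\kappa=O(\Lambda^2)$. For $\ell\ge1$, this operator is singular and observes only about $M/(\pi\ell)$ Fourier coefficients.

*Corollary 1—Approximation Ratios:* For a signal, let $\hat x$ minimize (1), let $R\ge\max\{T,\|D\hat x\|_\infty\}$, and start at $c_0=\alpha/R^2$. Then $n\le1+\log_2(R/T)$, and every run satisfies $\mathcal E(\check x)\le\rho\,\mathcal E(\hat x)$ with $\rho$ as follows.

| Operator | $\rho$ |
|---|---|
| Diagonal | $2+12n$ |
| Convolution of order $s$ | $C(1+s)^2n^3\log^2M$ |
| Gaussian blur | $C\Lambda^2n^3\log^2M$ |
| Tapered band-limiter | $C\Lambda^4n^3\log^2M$ |

In the last two rows, $\Lambda=\log(2+nM^2R_*^2/\alpha)$ depends on the largest transition met during the run. If the term $(c_0/M)\|\Delta x\|^2$ is kept in every relaxed energy, these rows hold with the a priori value $\Lambda=\log(2+M^2R^2/\alpha)$.

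*Proof:* We have $r_0\le\sqrt3R$ and $c_0\|D\hat x\|^2\le\mathcal E(\hat x)$. Apply Theorems 2 and 3 with $z=\hat x$, taking equality in (9) for the last two rows.

Keeping the extra term amounts to stacking $(c_0/M)^{1/2}\Delta$ below $A$. The stacked operator has floor zero, and the energy of $\hat x$ increases by at most $c_0\|D\hat x\|^2$. △

*Remark 1—Shift-Variant Operators:* The distortion in (7) allows irregular sampling. Let $A_0$ be one of the last two convolutions, $Z=A_0^TA_0+\varepsilon\Delta^T\Delta$, and $d=\operatorname{tr}(Z^{-1}A_0^TA_0)$. Form $A$ from $N\ge Cn^2d\log M$ independent, uniformly chosen rows of $A_0$, scaled by $\sqrt{M/N}$.

The matrix $Z^{-1/2}A^TAZ^{-1/2}$ is a sum of independent positive semidefinite matrices of norm $d/N$, and its mean has norm at most one. By the matrix Bernstein inequality [13], such a sum deviates from its mean by more than $\theta\le1$ with probability at most $2Me^{-N\theta^2/(3d)}$. Take $\theta=1/(3n)$. With probability at least $1-1/M$, the operator $A$ has the roll-off and floor of $A_0$, and distortion at most $1/n$.

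## V. Approximation Ratio for Images

### A. Failure of the Standard Relaxation

In a signal, a ramp made of many undetermined transitions is unstable and collapses into a few steps. In an image, each level of the ramp can be tied to a large region elsewhere. The ramp then survives until all its transitions have become edges.

*Theorem 4—Polynomial Gap:* Let $A=I$, $\alpha=1$, and $\lambda=K^9$, where $K$ is a sufficiently large integer. There is an image $y$ with $15K^{14}$ pixels and $\|y\|_\infty\le4$ that has the following property. The unique minimizer of $\mathcal E_{1/4}$ extends to a continuous branch of strict local minimizers of $\mathcal E_c$, ending at a classified $\check x$ with

$$\mathcal E(\check x)\ge C^{-1}\lambda^{1/9}\min\mathcal E.$$

Every unbounded schedule as in Definition 1 with $c_0=1/4$ admits a run on this branch. If the schedule is fine enough, and each descent follows a continuous path of nonincreasing energy, then GNC must follow the branch.

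The energy $\mathcal E_c$ is strictly convex for $c\le1/4$. Starting earlier, with or without the auxiliary term, therefore leads to the same branch.

### B. A Relaxation with a Guarantee

The counterexample uses the fact that the stiffness $\lambda^2$ is much larger than the concavity $c$. We now relax the two together.

Let $A=I$ and $\lambda\ge2$, and scale the gray levels so that $\alpha=1$. Put $\eta=1/(4+\log\lambda)$. Let $L$ range over $1,2,4,\dots,L_*$, where $L_*$ is the largest power of two not exceeding $\lambda$. With $r=L^{-1/2}$, define

$$f_L(t)=1-\big(1-\zeta(|t|/r)\big)_+^3,\qquad\zeta(s)=\frac{s^2}{(s^2+L^{-2})^{(1+\eta)/2}},$$

and $\mathcal G_L(x)=\|x-y\|^2+\sum_ef_L((Dx)_e)$. Starting from $y$, descend successively to local minimizers of $\mathcal G_1,\mathcal G_2,\dots,\mathcal G_{L_*}$. Call the result $x$.

It remains to quantize $x$. Let $\chi_Q$ be the bilinear hat functions of the lattice $L\mathbb Z^2$, where the *box* $Q$ is the set of pixels in the closed support of $\chi_Q$. Take $L=L_*$, let $x_Q$ be a median of $x$ on $Q$, and set

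$$x^Q=x_Q+\operatorname{sign}(x-x_Q)\,r\left\lfloor|x-x_Q|/r+\vartheta_Q\right\rfloor,\qquad\tilde x=\sum_Q\chi_Qx^Q.\tag{11}$$

Here $\vartheta_Q\in[0,1/2]$ is chosen to minimize the number of nonzero transitions of $x^Q$ in $Q$.

*Theorem 5—Images:* For $A=I$, $\lambda\ge2$, and every image $y$, this procedure gives

$$\mathcal E(\tilde x)\le C\log^2\lambda\;\min\mathcal E.$$

## VI. Concluding Remarks

For signals, the doubly relaxed GNC has a global guarantee on a broad class of ill-posed operators. The bound is governed by the roll-off of the operator and by the depth of the relaxation, and it is independent of the size of the support. For images, the same algorithm has no such guarantee. When $A=I$, a modified relaxation and a quantization step restore one.

These are worst-case bounds on the energy. Their constants and exponents are not optimized, and they say little when noise dominates the minimum energy. We have not bounded the cost of the local descents. Sharp spectral cutoffs receive a useful bound only from Theorem 1. A guarantee for images observed through an ill-posed operator, such as the tomography example of [1], remains open.

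## Appendix

### Proof of Lemma 3—Localization

Index the cliques by $\mathbb Z_M$ and put $p=0$ on the appended clique, so that (4) holds with $\Delta$ in place of $D$. Use the convention $\|v\|^2=M^{-1}\sum_\xi|\hat v(\xi)|^2$.

Let $\Pi$ be the orthogonal projection onto $(A\mathbf 1)^\perp$. On the space of zero-sum vectors, define $\tilde A$ by $\tilde A\Delta v=\Pi Av$, and let $\Gamma$ be the Fourier multiplier $\gamma(|\xi|)$. Minimizing the quadratic forms in (7) over additive constants gives

$$\Gamma\preceq\tilde A^T\tilde A+\varepsilon I\preceq(1+1/n)\Gamma.\tag{12}$$

Extend $\gamma$ continuously below $2\pi/M$, proportionally to $\xi^{-2}$. Then (8) holds on $(0,\pi]$. Put $\mu=1+\log M$ and $\beta=c/(2\kappa\mu)$. Let $\omega$ be the largest number in $(0,\pi]$ with $\omega\gamma(\omega)\ge\beta$.

*Step 1: An arc of diameter $1/\omega$ contains at most $\kappa$ cliques of $U$.* This is clear if $\omega=\pi$. Otherwise $\omega\gamma(\omega)=\beta$, and $\gamma(\xi)\le\beta/\xi$ on $[\omega,\pi]$.

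Suppose that the arc contains $\kappa+1$ such cliques. Choose $\tau\ne0$ supported on them, with vanishing moments of orders $0,\dots,\kappa-1$ along the arc. Taylor's formula gives

$$|\hat\tau(\xi)|\le\|\tau\|_1\min\{1,(|\xi|/\omega)^\kappa\}.$$

With (8), this implies $\gamma(|\xi|)|\hat\tau(\xi)|^2\le\beta\|\tau\|_1^2/|\xi|$ at every nonzero frequency. Also, $M^{-1}\sum_{\xi\ne0}|\xi|^{-1}\le\mu/\pi$. Hence (12) yields

$$2\|\tilde A\tau\|^2\le\frac{4(\kappa+1)\beta\mu}{\pi}\|\tau\|^2\le\frac{3c}\pi\|\tau\|^2.$$

Some $v$ with $\Delta v=\tau$ has $\|Av\|=\|\tilde A\tau\|$, and this $v$ contradicts (5).

*Step 2: Construction of the weights.* Put

$$b=\frac\omega{16\kappa n},\quad j=\lceil n\rceil+2,\quad d=\left\lfloor\frac{bM}{4\pi j}\right\rfloor,\quad l=\frac M{2(2d+1)},\quad W=\frac{8\pi j}b.$$

Then $W\ge\max\{1,4l\}$ and $W\omega\lesssim\kappa n^2$. Let $\mathsf k$ be the probability kernel on $\mathbb Z_M$ proportional to

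$$\left[\frac{\sin((2d+1)\pi i/M)}{(2d+1)\sin(\pi i/M)}\right]^{2j}.$$

Its spectrum lies in $[-b,b]$. The bracket is at least $2/\pi$ for $|i|\le l$, and its modulus is at most $l/|i|$ for $0<|i|\le M/2$. Before normalization, the total mass is therefore at least $\max\{1,l\}(2/\pi)^{2j}$, while the mass beyond $4l$ is at most $4\max\{1,l\}16^{-j}$. Thus $\mathsf k$ has mass at most $4\cdot6^{-j}\le2^{-n}$ beyond distance $W$.

Define

$$\varphi=\mathsf k*\mathbb 1\{\operatorname{dist}(\cdot,J)\le W\},\qquad\psi=1-\varphi.$$

Then (a) holds and $\|\varphi\|_1\le3W|J|$. Moreover, $\psi\ge1/2$ at distance greater than $2W$ from $J$. By Step 1, at most $\kappa(4W\omega+1)|J|$ cliques of $U$ lie within that distance. This proves (b).

*Step 3: The two parts of the tension interact weakly.* Let $\mathsf m$ be the multiplier $m(\xi)=\gamma(|\xi|)^{-1/2}$, with $m(0)=0$. We claim that

$$-\langle\mathsf m\psi p,\mathsf m\varphi p\rangle\le\frac Cn\|\mathsf mp\|^2+C\Theta\alpha|J|.\tag{13}$$

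Let $\theta(\xi)$ equal zero for $|\xi|\le\omega/2$, equal one for $|\xi|\ge\omega$, and be affine in $|\xi|$ in between. Split $m^2=m^2(1-\theta^2)+g^2$, where $g=m\theta$.

The first symbol is bounded by $m(\omega)^2\le\omega/\beta$, and its total variation is at most $4m(\omega)^2$. By summation by parts, its kernel has modulus at most $m(\omega)^2/\max\{1,|i|\}$, and so has $\ell^1$ norm at most $3\mu\omega/\beta$. Using $\|p\|_\infty^2\le2\alpha c$, its contribution to (13) is at most

$$(3\mu\omega/\beta)\,\|p\|_\infty^2\|\varphi\|_1\le36\kappa\mu^2W\omega\,\alpha|J|\lesssim\Theta\alpha|J|.$$

For the second symbol, let $\mathsf g$ be its multiplier and put $a=(\mathsf g\psi-\psi\mathsf g)p$. Since $\psi\varphi\ge0$ and $|\psi-\varphi|\le1$,

$$\langle\mathsf g\psi p,\mathsf g\varphi p\rangle=\langle\psi\mathsf gp+a,\varphi\mathsf gp-a\rangle\ge-\|a\|\|\mathsf mp\|-\|a\|^2.$$

It therefore suffices to prove that $\|a\|\lesssim\|\mathsf mp\|/n$.

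Partition the frequency circle into equal arcs of length between $b$ and $2b$, and decompose $p=\sum_\nu p^\nu$ accordingly. The spectrum of $(\mathsf g\psi-\psi\mathsf g)p^\nu$ lies in the $\nu$th arc enlarged by $b$ on each side. Subtracting a constant from $g$ shows that the norm of this vector is at most $2\|p^\nu\|$ times the oscillation of $g$ on the enlarged arc.

That oscillation is zero unless the enlarged arc meets $\{|\xi|>\omega/2\}$. In that case, $|\xi|\ge\omega/4$ throughout the arc. By (8), $m$ varies there by a factor at most $(1+16b/\omega)^{\kappa/2}\le e^{1/(2n)}$, and $\theta$ varies by at most $1/n$. The oscillation is thus at most $(C/n)\min m$.

The enlarged arcs have bounded overlap, so

$$\|a\|^2\lesssim n^{-2}\sum_\nu\|\mathsf mp^\nu\|^2=n^{-2}\|\mathsf mp\|^2.$$

This proves (13).

*Step 4: Proof of (c).* Let $S=(\tilde A^T\tilde A+\varepsilon I)^{-1}$, extended by zero on constants. By (12), $(1+1/n)^{-1}\mathsf m^2\preceq S\preceq\mathsf m^2$.

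Put $w=y-Az$ and $\tau=\Delta(x-z)$. By (4), the residual $y-Ax$ is orthogonal to $A\mathbf 1$, so it equals $\Pi w-\tilde A\tau$. The zero-sum part of $p$ is $2\tilde A^T(y-Ax)$. Since $\|S^{1/2}\tilde A^T\|\le1$, it follows that

$$\|\mathsf mp\|^2\le2\langle p,Sp\rangle\le8\|y-Ax\|^2.\tag{14}$$

The same identities give $\tau=S^{1/2}f-\frac12Sp$, where $f=S^{1/2}(\tilde A^Tw+\varepsilon\tau)$ satisfies $\|f\|\le\|w\|+\sqrt\varepsilon\|\tau\|$. Hence

$$\begin{aligned}\langle\psi p,\tau\rangle&=\langle S^{1/2}\psi p,f\rangle-\tfrac12\|S^{1/2}\psi p\|^2-\tfrac12\langle\psi p,S\varphi p\rangle\\&\le\|w\|^2+\varepsilon\|\tau\|^2-\tfrac12\langle\psi p,S\varphi p\rangle.\end{aligned}$$

Finally, polarization gives

$$4\langle\psi p,S\varphi p\rangle=\|S^{1/2}p\|^2-\|S^{1/2}(\psi-\varphi)p\|^2\ge4\langle\mathsf m\psi p,\mathsf m\varphi p\rangle-\|\mathsf mp\|^2/n.$$

Together with (13) and (14), this proves (c). △

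### Proof of Theorem 4—Polynomial Gap

*Step 1: The image.* Put $\ell=K^7$, $b=K^5$, and $g=40K^{-3/2}$. The image has columns $-\ell+1,\dots,2\ell$ and rows $-2\ell+1,\dots,3\ell$, numbered upward.

For $1\le i\le K$, *wire* $i$ occupies columns $1,\dots,\ell$ of row $i$. Prolong it along its row by $i(b+2)$ pixels, to the right if $i$ is even and to the left otherwise. From there, continue it down to row 1. Attach to its end a $b\times b$ block in rows $-b+1,\dots,0$, whose outermost column is that of the descending part.

In columns $1,\dots,\ell$, stack two $\ell\times\ell$ *squares* directly below row 1, and two directly above row $K$.

The four squares and the $K$ prolonged wires, with their blocks, are the *layers*. Number them $0,\dots,K+3$ from the bottom. Each has at least $b^2$ pixels and graph diameter at most $2\ell$. Put $y=jg$ on layer $j$, and $y=-4$ on the remaining background.

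There are three kinds of cliques:

- *contacts* join consecutive layers, with $\ell$ vertical contacts for each pair;
- *outer* cliques join a layer to the background, and there are $O(\ell+K^2b)=O(\ell)$ of them;
- all other cliques are *inner*, and $Dy=0$ on them.

Since $g>T$, we have $\mathcal E(y)\ge K\ell$. Now replace $y$ by zero on the central $K\times\ell$ rectangle. This costs $O(K^3g^2\ell)=O(\ell)$ in fidelity and leaves $O(\ell)$ nonzero transitions. Thus $\min\mathcal E=O(\ell)$, and it remains to show that the branch ends at $y$.

*Step 2: A convex surrogate.* Define $c_*$ by $r_{c_*}=g$, so that $c_*\sim K^3/800$. We work with $1/4\le c\le K^3/100$, a range that contains $4c_*$. For $v=x-y$, let

$$\mathcal F_c(v)=\|v\|^2+\lambda^2\sum_{\rm inner}(Dv)_e^2-\frac c2\sum_{\rm contacts}\big(r_c-g-(Dv)_e\big)_+^2.$$

Up to a constant, $\mathcal F_c(v)$ equals $\mathcal E_c(y+v)$ on the open set

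$$\Omega_c=\{v:\ \|v\|_\infty<g/4,\ \ |(Dv)_e|<q_c\text{ on inner cliques}\}.$$

This set increases with $c$.

On a layer $X$, we have $\max_Xv^2\le2\|v\|_X^2/b^2+4\ell\|Dv\|_X^2$. Therefore

$$\frac c2\sum_{\rm contacts}(Dv)_e^2\le\frac{4c\ell}{b^2}\|v\|^2+8c\ell^2\sum_{\rm inner}(Dv)_e^2.$$

Since $c\ell/b^2\le1/100$ and $8c\ell^2\le\lambda^2$, the function $\mathcal F_c-\frac12\|v\|^2$ is convex. Thus $\mathcal F_c$ has a unique minimizer $v_c$, which is continuous in $c$. It vanishes on the background, and it vanishes everywhere when $c\ge c_*$.

*Step 3: The minimizer $v_c$ lies in $\Omega_c$.* Assume $c<c_*$, and put $\bar p=c(r_c-g)=O(K^{3/2})$. In this step, tensions are those of $\mathcal F_c$.

Let $v^0$ minimize $\mathcal F_c$ among vectors supported on the four squares, and let $\nu=\|v^0\|_\infty$. By uniqueness, $v^0$ repeats the one-column solution in every column. Its contact tensions are nonnegative and lie within $2c\nu$ of $\bar p$.

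Consider a column of one square, with end tensions $p_-$ and $p_+$, where a free end has tension zero. The mean of $v^0$ on this column is $(p_+-p_-)/(2\ell)$. The inner tensions satisfy $p_{i+1}-2p_i+p_{i-1}=p_i/\lambda^2$, so they lie in $[0,\max p_\pm]$. The oscillation of $v^0$ on the column is therefore at most $\ell\max p_\pm/(2\lambda^2)$.

It follows that $\nu\le(\bar p+2c\nu)/\ell$, and so $\nu=O(K^{-11/2})$. On the two squares that touch the wires, both end tensions are close to $\bar p$. There, $|v^0|$ is at most

$$\nu'=2c\nu/\ell+\ell(\bar p+2c\nu)/(2\lambda^2)=O(K^{-19/2}).$$

Now put $u=v_c-v^0$. On each layer $X$, with graph Laplacian $\mathcal L_X$, stationarity gives

$$2u+2\lambda^2\mathcal L_Xu=F,\qquad\|F\|_1\le c\ell(4\|u\|_\infty+\nu').$$

Indeed, each of the at most $2\ell$ contact tensions changes by at most $2c\|u\|_\infty$. At $v^0$, only the first and last wires are out of equilibrium, by at most $c\nu'$ per column.

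For neighbors $i,i'\in X$ with $u_i>u_{i'}$ and $u_i\ge0$, sum the equation over $\{u\ge u_i\}$. This gives $2\lambda^2(u_i-u_{i'})\le\|F\|_1$. If $u_i<0$, the same bound follows by considering $-u$.

The mean of $u$ on $X$ has modulus at most $\|F\|_1/(2b^2)$, and its oscillation is at most $\ell\|F\|_1/\lambda^2$. Hence $\max_X|u|\le\|F\|_1/b^2$. This gives $\|u\|_\infty\le(4\|u\|_\infty+\nu')/100$, and so $\|u\|_\infty\le\nu'$.

Every inner tension of $v_c$ therefore has modulus at most

$$\bar p+2c\nu+5c\ell\nu'=c\big(r_c-g+O(K^{-5/2})\big)<c(r_c-q_c)=2\lambda^2q_c.$$

Also, $\|v_c\|_\infty=o(g)$. Thus $v_c\in\Omega_c$ for large $K$.

*Step 4: Conclusion.* The points $y+v_c$ are strict local minimizers of $\mathcal E_c$. At $c=1/4$, this point is the unique minimizer, because $\|D\|^2<8$. The branch is classified exactly when $c\ge c_*$, and it then equals $y$. Since $v_{c_k}\in\Omega_{c_{k+1}}$, condition 3 of Definition 1 holds for every schedule.

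By compactness, there is a radius $\varrho>0$ such that each $\Omega_c$ contains the closed ball of that radius around $v_c$. On its boundary, the energy exceeds its central value by at least $\varrho^2/2$. For a fine enough schedule, each descent starts inside the ball and below this level. It cannot leave the ball, in which $v_c$ is the only local minimizer. △

### Proof of Theorem 5—Images

*Step 1: Properties of the potential.* The function $f_L$ is $C^2$. It is constant for $|t|\ge2r$, since $\zeta(2)>1$. For $s\le2$, the bound $L^\eta\le e$ gives $\zeta(s)\asymp\min\{Ls^2,s\}$. The logarithmic derivative

$$k(s)=s\zeta'/\zeta=1-\eta+\frac{1+\eta}{1+L^2s^2}$$

is decreasing, lies in $[3/4,2]$, and has $|sk'|\lesssim1$. It follows that

$$f_L\asymp\min\{L^2t^2,|t|/r,1\},\qquad|f_L'|\lesssim\min\{L^2|t|,1/r\},\qquad|f_L''|\lesssim L^2.\tag{15}$$

The outer function $1-(1-\zeta)_+^3$ is concave and nondecreasing, so $t^2f_L''\le(k-1)tf_L'$. Since $0\le tf_L'\lesssim Ls^2$ for $s=|t|/r$, we obtain

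$$t^2f_L''\le-\eta\,tf_L'+C\min\{tf_L',r^2\}.\tag{16}$$

Doubling $L$ multiplies $\zeta(|t|/r)$ by at most eight. The same concavity then gives

$$f_{2L}(t)-f_L(t)\le10\,tf_L'(t).\tag{17}$$

*Step 2: A truncated Poincaré inequality.* If $v_Q$ is a median of $v$ on a box $Q$, then

$$\sum_{i\in Q}\min\{|v_i-v_Q|,r\}^2\lesssim\sum_{e\subset Q}f_L((Dv)_e).\tag{18}$$

To prove this, put $a=\min\{(v-v_Q)_+,r\}$, which vanishes on at least half of $Q$. From now on, a bar denotes the average over the two ends of a clique. The $\ell^1$ Poincaré inequality on a rectangle, applied to $a^2$, gives

$$\sum_Qa^2\lesssim L\sum_{e\subset Q}\bar a_e\min\{|(Dv)_e|,r\}.$$

If $|(Dv)_e|\ge r/L$, the corresponding term is $\lesssim f_L((Dv)_e)$, because $Lr=1/r$. Otherwise, Young's inequality bounds it by a small multiple of $\bar a_e^2$, which is absorbed, plus $CL^2(Dv)_e^2$. The negative part is treated in the same way.

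*Step 3: Distance to a competitor.* Let $z$ minimize $\mathcal E$, with jump set $J$. Let $x$ be any local minimizer of $\mathcal G_L$. Put $t=Dx$, $p=f_L'(t)$, and $u=x-z$. Write $[a]_r$ for $a$ clipped to $[-r,r]$, and $H(a)=a[a]_r=\min\{a^2,r|a|\}$.

Testing the equation $2(x-y)+D^Tp=0$ against $[u]_r$ gives

$$\sum_iH(u_i)\le\|y-z\|^2-\sum_ep_e(D[u]_r)_e.$$

On $J$, each term of the last sum is $O(1)$. Elsewhere, $(D[u]_r)_e=\theta_e(t_e-(Dz)_e)$ with $\theta_e\in[0,1]$. Since $p_e^2\lesssim L^2t_ep_e$, such a clique contributes at most $CL^2(Dz)_e^2$. Using $L\le\lambda$ and $H(a+a')\le4H(a)+4H(a')$, we conclude that

$$\sum_i\big[H(u_i)+H(x_i-y_i)\big]\lesssim\mathcal E(z).$$

For each box, put $a=x-z_Q$, $d=\min\{|a|,r\}$, and $X_Q=\sum_{i\in Q}[d_i^2+H(x_i-y_i)]$. The boxes have bounded overlap. The last bound and (18), applied to $z$, therefore give

$$\sum_QX_Q\lesssim\mathcal E(z).\tag{19}$$

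*Step 4: A local estimate.* Fix $Q$ and write $\chi=\chi_Q$, so that $|D\chi|\le1/L$. Every clique touching $\{\chi>0\}$ lies in $Q$. We show that

$$\eta\sum_e\bar\chi_e^2t_ep_e\lesssim X_Q.\tag{20}$$

Only cliques with $|t_e|<2r$ matter. Call one *near* if $|a|\le4r$ at both ends, and *far* otherwise. Both ends of a far clique have $d=r$, so there are $O(X_Q/r^2)$ far cliques in $Q$.

Testing stationarity against $\chi^2[a]_{4r}$ gives

$$\sum_{\rm near}\bar\chi^2tp\lesssim\sum_Q|x-y|\,d+\sum_e\bar\chi|p|\bar d/L.$$

The first sum on the right is at most $X_Q$. In the second, the near terms are absorbed up to $O(X_Q)$ by using $p^2\lesssim L^2tp$, and each far term is $O(r^2)$. Hence

$$\sum_e\bar\chi^2\min\{tp,r^2\}\lesssim X_Q.\tag{21}$$

Next, let $F=r(e^{\mathrm ia/r}-1)$. Then $|F|\le2d$, and $t^2/2\le|DF|^2\le t^2$ when $|t|\le2r$. Apply the second-order condition to the real and imaginary parts of $\chi F$:

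$$2\|\chi F\|^2+\sum_ef_L''(t_e)\,|\bar\chi DF+\bar FD\chi|_e^2\ge0.$$

Since $|f_L''||D\chi|^2\lesssim1$, this yields

$$\sum_e\bar\chi^2(t^2f_L'')_-\lesssim\sum_e\bar\chi^2(t^2f_L'')_++X_Q,$$

where $(\cdot)_\pm$ denote positive and negative parts. By (16) and (21), the right side is $O(X_Q)$. A second use of (16) and (21) gives (20).

*Step 5: Summation over the stages.* On every clique, $\sum_Q\bar\chi_Q^2\ge1/4$. Thus (19) and (20) give $\sum_et_ep_e\lesssim\mathcal E(z)/\eta$. By (17), each doubling of $L$ raises the energy by $O(\mathcal E(z)/\eta)$. Initially,

$$\mathcal G_1(y)\lesssim\sum_e\min\{(Dy)_e^2,1\}\lesssim\mathcal E(z).$$

There are at most $\log_2\lambda$ doublings, so the final iterate satisfies $\mathcal G_{L_*}(x)\lesssim\log^2\lambda\;\mathcal E(z)$.

*Step 6: Quantization.* Take $L=L_*$, and now put $d=\min\{|x-x_Q|,r\}$ on $Q$. Formula (11) gives $|x^Q-x|\le d$.

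Draw $\vartheta_Q$ uniformly from $[0,1/2]$. The probability that $x^Q$ jumps across $e$ is at most $\min\{1,2|t_e|/r\}$. If $|t_e|\ge r/L$, this is $\lesssim f_L(t_e)$. Otherwise it is at most $2r^2$, and it is zero unless $d\ge r/2$ at one end. By (18), for the best $\vartheta_Q$, both $\|x^Q-x\|_Q^2$ and the number of jumps of $x^Q$ are $\lesssim\sum_{e\subset Q}f_L(t_e)$.

Each clique across which some $x^Q$ jumps costs at most one in $\mathcal E(\tilde x)$. On any other clique $e$, with one end at $i$,

$$(D\tilde x)_e=\sum_Q(D\chi_Q)_e\,(x_i^Q-x_i).$$

Since $\lambda<2L$, these cliques together cost $\lesssim\sum_Q\|x^Q-x\|_Q^2$. The same sum bounds $\|\tilde x-x\|^2$. Therefore $\mathcal E(\tilde x)\lesssim\mathcal G_{L_*}(x)$, which completes the proof. △
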